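\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Gsub}{G_{\mathrm{sub}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Bin}{Bin}

\title{A Short Proof of the Adaptivity Gap in Query-Limited Community Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact recovery in the two-community stochastic block model when the learner sees a subsampled graph and may query a noisy neighborhood oracle. Basu, Mukherjee, Oettershagen and Thejaswi showed that, for suitable parameters and a sublinear budget, adaptive querying succeeds while data-independent uniform querying fails. We give a short, self-contained proof. For the adaptive strategy, we show that the oracle would label every vertex correctly, so the way vertices are selected cannot cause an error. One reference labeling and one Chernoff bound then replace leave-one-out screening. For the lower bound, Stirling's formula produces many labelings that are exactly as likely as the truth. The proof covers an explicit region of parameters, including the original ones, and needs fewer queries. An adaptivity gap under oracle-only access follows as a corollary.
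\end{abstract}

\xhdr{Keywords} Exact recovery, Stochastic block model, Adaptive queries, Graph splitting

\section{Introduction}

The stochastic block model (SBM)~\cite{HLL83} is the standard setting for asking how much of a network must be seen before its communities can be identified. In the basic version, $n$ vertices form two equal communities. Two vertices are adjacent with probability $\alpha\frac{\log n}{n}$ if they share a community and with probability $\beta\frac{\log n}{n}$ if they do not. Put $\Delta^2=(\sqrt\alpha-\sqrt\beta)^2$. The partition can be recovered exactly from the graph when $\Delta^2>2$, and it cannot when $\Delta^2<2$~\cite{ABH16,MNS16}.

Basu, Mukherjee, Oettershagen and Thejaswi~\cite{BMOT26} introduced a model in which the learner sees each edge only with probability $s$, and may then ask an oracle for noisy neighborhoods of a few vertices. Their main theorem~\cite[Theorem~8]{BMOT26} is a sublinear adaptivity gap. For some parameters and some budget $k=o(n)$, every data-independent uniform strategy fails, while a two-stage strategy guided by the subsampled graph recovers all labels. Their proof is built on a leave-one-out screening framework, which keeps the evidence used to select a vertex apart from the evidence used to label it. We show that this separation is unnecessary, and that the theorem has an elementary proof of about two pages.

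\medskip\noindent
\textbf{We make three contributions.}\footnote{The complete proofs are in the appendix. They use no result from \cite{BMOT26} or from the rest of the SBM literature.}

\xhdr{($i$) Data-independent queries: a lower bound from exact ties}
When $s\Delta^2<2$, many unqueried vertices have equally many observed neighbors in the two communities. Exchanging two of them leaves the likelihood unchanged, so $o(n)$ data-independent queries do not suffice.

\xhdr{($ii$) Adaptive queries: an upper bound from one inequality}
When $1<s\Delta^2<2<\Delta^2$, two majority votes recover all labels with $n^\gamma$ queries, for every $\gamma>2-s\Delta^2$ and every positive oracle reliability. Together with ($i$), this gives the gap (Theorem~\ref{thm:main}).

\xhdr{($iii$) Oracle-only access: a corollary}
Querying every vertex once produces a subsampled graph. The adaptive strategy with $n+o(n)$ queries, which has its own proof in \cite{BMOT26}, is therefore a special case.

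\smallskip
Table~\ref{tab:compare} compares the two proofs of the main theorem.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. The last row refers to the parameters of \cite{BMOT26}: $\alpha=16$, $\beta=1$, oracle reliability $1/2$, and $s=2(1-\epsilon)/9$ with $\epsilon$ small.}
\label{tab:compare}
\smallskip\small
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{Basu et al.~\cite{BMOT26}} & \textbf{This paper}\\
\midrule
Reference labelings & $n$, with signs aligned by an anchor & one\\
Accuracy used & $n^{\epsilon+o(1)}$ errors in each (quoted) & $o(n)$ errors (proved)\\
Selection effect & two disjoint comparison sets per vertex & no conditioning on selection\\
Screening threshold & rate function, evaluated numerically & closed form\\
Lower bound & strong large deviations, second moment & Stirling's formula, independent trials\\
Query budget & $\lceil n^{0.78}\rceil$ & $n^\gamma$ for any $\gamma>2\epsilon$\\
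\bottomrule
\end{tabular}
\end{table}

\xhdr{Technical challenges}
Two dependencies must be handled. First, a vertex is queried because its observed edges are atypical, so conditioning on its selection changes the law of its neighborhood. Second, the labels against which it is tested are estimated from the same graph.

\emph{Answering every query in advance.}
We never condition on selection. In the analysis, the oracle's answers are drawn beforehand at all $n$ vertices, and the learner pays only for those it reads. Since $\Delta^2>2$, a constant number of answers per vertex gives a vote that is correct at all vertices simultaneously. It is then correct on the selected set, however that set was chosen. The second dependency is removed by computing a single rough labeling from a vanishing fraction of the vertex pairs, and leaving those pairs out of all votes.

\xhdr{Related Work}
The models, the theorem and the plan of screening and then querying are due to Basu et al.~\cite{BMOT26}, whose proof is the only earlier one we know. Before them, Gadde, En Gad, Avestimehr and Ortega~\cite{GEAO16} obtained exact recovery below the threshold by querying a sublinear set of low-margin vertices. Our screening rule follows theirs. Their oracle returns the true label, so its answers are unaffected by selection. Yun and Proutiere~\cite{YP14} studied adaptive sampling of vertex pairs.

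Our tools are classical. Graph splitting followed by a local vote, and the union bound over bisections, come from Abbe, Bandeira and Hall~\cite[Sections~6 and~7.2]{ABH16}; see also the survey~\cite{Abbe18}. Mossel, Neeman and Sly~\cite{MNS16} characterized exact recovery by the condition that every vertex agrees with the majority of its neighbors. Drawing an oracle's answers in advance is a standard coupling. Our lower bound adapts the small test set of \cite[Section~5]{ABH16} and the vertices with a prescribed ambiguous degree profile of Abbe and Sandon~\cite{AS15}. Saad and Nosratinia~\cite{SN18} used a related exchange argument when some labels are revealed. Our contribution is to show that these tools, suitably combined, give the adaptivity gap with no analysis of the selection effect.

\section{Preliminaries}\label{sec:prelim}

Let $n$ be even and $V=\{1,\dots,n\}$. A labeling in $\{\pm1\}^n$ is \emph{balanced} if its entries sum to zero. The true labeling $\sigma$ is uniform among balanced labelings, and $V^\pm=\{v:\sigma_v=\pm1\}$ are the communities. Fix constants $\alpha,\beta>0$ and write
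\[
p=\alpha\frac{\log n}{n},\qquad q=\beta\frac{\log n}{n},\qquad \Delta^2=(\sqrt\alpha-\sqrt\beta)^2 .
\]
Given $\sigma$, the graph $G$ contains each pair $uv$ independently, with probability $p$ if $\sigma_u=\sigma_v$ and $q$ otherwise. \emph{Exact recovery} means returning $\sigma$ or $-\sigma$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\medskip\noindent
\textbf{Observation models:} Both models are from \cite{BMOT26}. Fix a reliability $w\in(0,1]$. A \emph{query} at $v$ returns a random subset of the neighbors of $v$ in $G$. Each neighbor is included with probability $w$, independently over neighbors and over queries.

\begin{model}[Oracle only]\label{model:oracle}
The learner makes at most $k$ queries and sees nothing else.
\end{model}

\begin{model}[Subsampled graph and oracle]\label{model:sub}
Fix $s\in(0,1)$. The learner sees a graph $\Gsub$ that keeps each edge of $G$ independently with probability $s$. It then makes at most $k$ queries.
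\end{model}

A strategy is \emph{data-independent} if its set of queried vertices is fixed, or is drawn independently of $\sigma$, $G$, $\Gsub$ and the oracle's coins. It is \emph{uniform} if, in addition, the numbers of queries at any two vertices differ by at most one.

\section{Community Recovery with a Subsampled Graph and an Oracle}\label{sec:sub}

In this section we work in Model~\ref{model:sub}. We first treat data-independent strategies, then give the adaptive strategy, and finally combine the two results.

\subsection{Why Do Data-Independent Queries Not Help?}

A set of $o(n)$ queried vertices may be adjacent to almost every vertex. Still, a given vertex avoids it with probability $n^{-o(1)}$. Below the threshold, $\Gsub$ has polynomially many ambiguous vertices, so many of them are untouched by the queries.

\begin{lemma}[Data-independent querying fails]\label{lem:lower}
In Model~\ref{model:sub}, suppose that $s\Delta^2<2$ and $k=o(n)$. Then every data-independent strategy achieves exact recovery with probability $o(1)$.
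\end{lemma}

\begin{proof}[Proof sketch]
With probability $n^{-s\Delta^2/2+o(1)}$, an unqueried vertex has no queried neighbor and has exactly $\lfloor\frac s2\sqrt{\alpha\beta}\log n\rfloor$ observed neighbors in each community. On a small test set whose internal pairs are ignored, these events are independent, so they occur many times in both communities. Exchanging the labels of two such vertices preserves the likelihood. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Two Majority Votes Recover Every Label}

Assume now that $\alpha>\beta$. Each vertex takes a vote among its neighbors in $\Gsub$. If the vote is close, it takes a second vote among the neighbors reported by the oracle.

\begin{algo}[Two-stage voting]\label{alg}
Given $\gamma>0$ and an integer $L\ge1$, set
\[
\eta=(\log n)^{-1/3},\qquad T=\frac{\gamma\log n}{\log(\alpha/\beta)} .
\]
\emph{Stage 1 (no queries).}
\begin{enumerate}
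\item Put each pair of vertices in a set $F$ independently with probability $\eta$. Let $\tau$ be a balanced labeling that cuts the fewest edges of $H=\Gsub\cap F$, with ties broken by a fixed rule.
\item For each $v$, let $X_v$ be the sum of $\tau_u$ over the neighbors $u$ of $v$ in $\Gsub$ with $uv\notin F$. Let $\cA=\{v:|X_v|\le T\}$. If $L|\cA|>n^\gamma$, stop and return $\tau$.
\end{enumerate}
\emph{Stage 2.}
\begin{enumerate}
\setcounter{enumi}{2}
\item Query each $v\in\cA$ exactly $L$ times. Let $Y_v$ be the sum of $\tau_u$ over the distinct vertices $u$ returned by these $L$ queries with $uv\notin F$.
\item Return $\sign(X_v)$ for $v\notin\cA$ and $\sign(Y_v)$ for $v\in\cA$, where $\sign(0)=1$.
\end{enumerate}
\end{algo}

Together, the $L$ queries at a vertex reveal each of its neighbors with probability $\theta=1-(1-w)^L$. If $\Delta^2>2$, then $\theta\Delta^2>2$ for a large enough constant $L$.

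\begin{lemma}[Adaptive querying succeeds]\label{lem:upper}
In Model~\ref{model:sub}, suppose that $\alpha>\beta$ and $1<s\Delta^2<2<\Delta^2$. Fix $\gamma>2-s\Delta^2$, and fix $L$ with $\theta\Delta^2>2$. Then Algorithm~\ref{alg} makes at most $n^\gamma$ queries and achieves exact recovery w.h.p.
\end{lemma}

\begin{proof}[Proof sketch]
A Chernoff bound and a union bound show that $\tau$ has at most $\eta n$ errors. The same Chernoff bound, applied to the pairs outside $F$, gives three facts w.h.p. No first vote is wrong by a margin of $T$ or more. Only $o(n^\gamma)$ first votes are close. The second vote would be right at every vertex of the graph. See Appendix~\ref{app:upper}.
\end{proof}

The two lemmas give the gap.

\begin{theorem}[Sublinear adaptivity gap]\label{thm:main}
In Model~\ref{model:sub}, let $\alpha>\beta>0$, $s\in(0,1)$ and $w\in(0,1]$ satisfy $1<s\Delta^2<2<\Delta^2$. Let $2-s\Delta^2<\gamma<1$ and $k=\lceil n^\gamma\rceil=o(n)$. With budget $k$, both of the following hold.
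\begin{enumerate}
\item Every data-independent strategy, and in particular every uniform one, fails w.h.p.
\item A two-stage adaptive strategy that chooses its queries from $\Gsub$ achieves exact recovery w.h.p.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Lemma~\ref{lem:lower}, and part 2 is Lemma~\ref{lem:upper}.
\end{proof}

Theorem~8 of \cite{BMOT26} asserts that both conclusions hold for some parameters and some $k=o(n)$. The next example supplies such parameters.

\begin{example}
As in \cite{BMOT26}, take $\alpha=16$, $\beta=1$, $w=1/2$ and $s=2(1-\epsilon)/9$. Then $\Delta^2=9$ and $s\Delta^2=2-2\epsilon$. Theorem~\ref{thm:main} applies for every $\epsilon\in(0,1/2)$ and every $\gamma\in(2\epsilon,1)$, and $L=1$ suffices. In particular, the budget $\lceil n^{0.78}\rceil$ of \cite{BMOT26} works for all $\epsilon<0.39$. \hfill$\Diamond$
\end{example}

\section{Community Recovery with the Oracle Alone}\label{sec:oracle}

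In Model~\ref{model:oracle}, the learner can build its own subsampled graph with $n$ queries. Both lemmas then carry over, as we check in Appendix~\ref{app:oracle}.

\begin{corollary}\label{cor:oracle}
In Model~\ref{model:oracle}, put $s=1-(1-w)^2$, and suppose that $\alpha>\beta$ and $1<s\Delta^2<2<\Delta^2$. Every uniform strategy with at most $n+o(n)$ queries fails w.h.p. For every $\gamma>2-s\Delta^2$, an adaptive strategy with at most $n+n^\gamma$ queries achieves exact recovery w.h.p.
\end{corollary}

\begin{example}
Example~1 of \cite{BMOT26} takes $\alpha=16$, $\beta=1$ and $w=1-2^{-1/6}$, and uses $n+5n^{0.88+o(1)}$ queries. Here $s\Delta^2=9(1-2^{-1/3})=1.856\ldots$, so $n+n^{0.15}$ queries suffice. \hfill$\Diamond$
\end{example}

\section{Conclusion}

The adaptivity gap has a simple cause. Below the threshold, the subsampled graph leaves some vertices exactly tied, and data-independent queries miss many of them. Near the threshold, every doubtful vertex lies in a sublinear set that the learner can identify. The oracle could settle any vertex of the graph, so it settles those.

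\xhdr{Scope and Limitations}
We do not claim that the condition $s\Delta^2>1$ or the exponent $2-s\Delta^2$ is optimal. Like the theorem of \cite{BMOT26}, ours is information-theoretic: Algorithm~\ref{alg} computes a minimum bisection, and we make no claim about its running time. The algorithm is randomized, but by averaging it succeeds w.h.p.\ with some fixed choice of $F$ for each $n$. We do not revisit the other oracle-only results of \cite{BMOT26}, such as the $\Omega(n)$ lower bound.

\xhdr{Future Work}
It would be interesting to determine the smallest query exponent, and the smallest subsampling rate at which a sublinear budget suffices.

\appendix

\section{Proofs for Section~\ref{sec:sub}}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Condition on the queried set $Q$, which has size $o(n)$. Let $\Gamma$ be $\Gsub$ together with all edges of $G$ that meet $Q$. The learner's observations can be simulated from $\Gamma$ by randomly thinning the edges that meet $Q$. It therefore suffices to show that every estimator $f(\Gamma)$ fails w.h.p.

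Given $\sigma$, pairs are edges of $\Gamma$ independently, and they come in four types. A pair that meets $Q$ has probability $p$ or $q$, and any other pair has probability $sp$ or $sq$, according to whether its two labels agree.

\paragraph{Step 1: Find tied vertices.}
Condition on $\sigma$. Fix a set $W\subseteq V\setminus Q$ with $\lfloor n/\log^3 n\rfloor$ vertices in each community. The sets $U^\pm=V^\pm\setminus(Q\cup W)$ have size $n/2-o(n)$. Put
\[
\lambda=\tfrac s2\sqrt{\alpha\beta}\,\log n,\qquad j=\lfloor\lambda\rfloor,\qquad h=\lceil\log n\rceil .
\]
Call $v\in W$ \emph{tied} if, in $\Gamma$, it has no neighbor in $Q$, exactly $j$ neighbors in $U^+$, and exactly $j$ neighbors in $U^-$.

These three conditions are independent. The first has probability $(1-O(\frac{\log n}{n}))^{|Q|}=n^{-o(1)}$. For the other two, note that $j=O(\log n)$. Hence, for $N=n/2-o(n)$ and constant $c>0$,
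\[
\Pr\bigl(\Bin(N,\tfrac{c\log n}{n})=j\bigr)
=\binom Nj\Bigl(\frac{c\log n}{n}\Bigr)^{j}\Bigl(1-\frac{c\log n}{n}\Bigr)^{N-j}
=\frac{(\frac c2\log n)^j}{j!}\,n^{-c/2+o(1)} .
\]
Multiply the cases $c=s\alpha$ and $c=s\beta$. Stirling's formula gives $\lambda^j/j!=e^{\lambda}n^{o(1)}$, so
\[
\Pr(v\text{ is tied})=\Bigl(\frac{\lambda^j}{j!}\Bigr)^{2}n^{-s(\alpha+\beta)/2+o(1)}=n^{-s\Delta^2/2+o(1)} .
\]
For different $v\in W$, these events involve disjoint sets of pairs, so they are independent. The number of tied vertices in each community is thus binomial with mean $n^{1-s\Delta^2/2+o(1)}$. Since $s\Delta^2<2$, both numbers are at least $h$ w.h.p.

Select the first $h$ tied vertices in each community. The selection does not depend on the pairs inside $W$. Hence some selected vertex has a neighbor in $W$ with probability at most $2h|W|\max(p,q)=O(1/\log n)$. So w.h.p.\ every selected vertex has $j$ neighbors in $U^+$, $j$ neighbors in $U^-$, and no others.

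\paragraph{Step 2: Exchange them.}
On this event, exchange the labels of two selected vertices from opposite communities. The community sizes inside $Q$ and outside $Q$ are unchanged, so the number of pairs of each type is unchanged. The number of edges of each type is unchanged as well. Indeed, only the $4j$ edges at the two vertices change type, none of them meets $Q$, and $2j$ of them change in each direction. The new labeling is therefore balanced and has exactly the same likelihood as $\sigma$.

There are at least $h$ such labelings, and the prior is uniform. Hence the posterior probability $\pi(\sigma\mid\Gamma)$ of the truth is at most $1/h$ w.h.p. Now remove the conditioning on $\sigma$. Given $\Gamma$, those of the two labelings $\pm f(\Gamma)$ that have posterior probability at most $1/h$ carry total mass at most $2/h$. Thus
\[
\Pr\bigl(\sigma=\pm f(\Gamma)\bigr)\le\Pr\bigl(\pi(\sigma\mid\Gamma)>1/h\bigr)+2/h=o(1).
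\]
All estimates are uniform over sets $Q$ of size at most $k$, so averaging over $Q$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Put $r=\sqrt{\alpha/\beta}>1$, so that $r^T=n^{\gamma/2}$. We use the Chernoff bound in the following form.

\begin{lemma}\label{lem:chernoff}
Let $Z$ be a sum, with fixed signs, of independent Bernoulli variables of mean at most $p$. Suppose that it consists of $M$ terms with sign $+$ and mean $\rho p$, $M$ terms with sign $-$ and mean $\rho q$, and at most $R$ further terms. Then for every real $t$,
\[
\Pr(Z\le t)\le r^{t}\exp\Bigl(-M\rho\Delta^2\frac{\log n}{n}+Rrp\Bigr).
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\Pr(Z\le t)\le r^t\,\E\,r^{-Z}$. A term with sign $\pm$ and mean $\mu$ contributes to $\E\,r^{-Z}$ the factor $1+\mu(r^{\mp1}-1)\le\exp(\mu(r^{\mp1}-1))$. One term of each of the first two kinds together contribute the exponent
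\[
\rho p(r^{-1}-1)+\rho q(r-1)=-\rho(\sqrt p-\sqrt q)^2=-\rho\Delta^2\frac{\log n}{n}.
\]
Each further term contributes an exponent of at most $rp$.
\end{proof}

The algorithm respects the budget by construction, so we need only prove that it is correct. Draw in advance the answers to $L$ queries at \emph{every} vertex, and let the algorithm read those at the vertices of $\cA$. This does not change the law of its output, and it defines $Y_v$ for all $v\in V$.

\paragraph{Step 1: The labeling $\tau$ has at most $\eta n$ errors.}
Given $\sigma$, the graph $H$ has independent edges, with probability $\eta sp$ within communities and $\eta sq$ between them. Let $\tau'$ be a fixed balanced labeling that differs from $\sigma$ on a set $S$ of size $m$, where $\eta n<m\le n/2$. The numbers of edges of $H$ cut by the two labelings satisfy
\[
\cut(\tau')-\cut(\sigma)=\sum_{u\in S,\ v\notin S}\sigma_u\sigma_v\,\mathbf 1\{uv\in H\}.
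\]
Both labelings are balanced, so $S$ has $m/2$ vertices in each community. The sum therefore has $M=m(n-m)/2\ge\eta n^2/4$ terms of each sign. Lemma~\ref{lem:chernoff}, with $\rho=\eta s$ and $R=t=0$, gives
\[
\Pr\bigl(\cut(\tau')\le\cut(\sigma)\bigr)\le\exp\bigl(-\tfrac14 s\Delta^2\,n(\log n)^{1/3}\bigr)=o(2^{-n}).
\]
Both $\tau$ and $-\tau$ minimize the cut, and one of them is within Hamming distance $n/2$ of $\sigma$. By a union bound over $\tau'$, that one is w.h.p.\ within distance $\eta n$ of $\sigma$.

\paragraph{Step 2: Bound the tails of the two votes.}
By Hoeffding's inequality, every vertex lies in at most $2\eta n$ pairs of $F$, except with probability $ne^{-2\eta^2n}=o(1)$. Condition on values of $\sigma$, $F$ and $H$ for which this and the conclusion of Step~1 hold. This fixes $\tau$. Replacing $\sigma$ by $-\sigma$ changes no edge probability, so we may assume that $\tau$ and $\sigma$ differ in at most $\eta n$ places. The edges, subsampling coins and oracle coins of the pairs outside $F$ remain independent, with their original laws given $\sigma$.

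Fix a vertex $v$. We have
\[
\sigma_vX_v=\sum_{u\ne v,\ uv\notin F}\sigma_v\tau_u\,\mathbf 1\{uv\in\Gsub\}.
\]
Each community contains at least $n/2-3\eta n-1$ vertices $u\neq v$ with $uv\notin F$ and $\tau_u=\sigma_u$. The term of such a vertex has sign $+$ and mean $sp$ if $\sigma_u=\sigma_v$, and sign $-$ and mean $sq$ otherwise. So Lemma~\ref{lem:chernoff} applies with $\rho=s$, $M=n/2-o(n)$ and $R=n-2M=o(n)$. It applies in the same way to $\sigma_vY_v$, with $\rho=\theta$. Uniformly in $v$, in $t$ and in the conditioning, we obtain
\[
\Pr(\sigma_vX_v\le t)\le r^t\,n^{-s\Delta^2/2+o(1)},
\qquad
\Pr(\sigma_vY_v\le0)\le n^{-\theta\Delta^2/2+o(1)} .
\]

\paragraph{Step 3: Count.}
Let $\delta=1-s\Delta^2/2$, so that $\delta<\gamma/2$ by hypothesis. Summing over $v$ and using $r^T=n^{\gamma/2}$ gives
\begin{align*}
\E\,\bigl|\{v:\sigma_vX_v\le -T\}\bigr|&\le n^{\delta-\gamma/2+o(1)}=o(1),\\
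\E\,\bigl|\{v:\sigma_vX_v\le T\}\bigr|&\le n^{\delta+\gamma/2+o(1)}=o(n^\gamma),\\
\E\,\bigl|\{v:\sigma_vY_v\le 0\}\bigr|&\le n^{1-\theta\Delta^2/2+o(1)}=o(1).
\end{align*}
By Markov's inequality, w.h.p.\ the first and third sets are empty and the second has at most $n^\gamma/L$ elements. The second set contains $\cA$, so the algorithm reaches Stage~2. If $v\notin\cA$, then $|X_v|>T$ and $\sigma_vX_v>-T$, so $\sign(X_v)=\sigma_v$. Finally, $\sign(Y_v)=\sigma_v$ for every $v\in V$, and in particular for every $v\in\cA$. The algorithm therefore returns $\sigma$. \qed

\section{Proofs for Section~\ref{sec:oracle}}\label{app:oracle}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Query every vertex once, and let $\Gsub$ consist of the edges reported by at least one endpoint. Each edge of $G$ is kept independently with probability $s=1-(1-w)^2$, and later queries use independent coins. We are now in Model~\ref{model:sub}, so Lemma~\ref{lem:upper} gives exact recovery with at most $n^\gamma$ further queries.

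A uniform strategy with at most $n+o(n)$ queries sees no more than this first round and $o(n)$ further data-independent queries. Besides $\Gsub$, the first round shows only which endpoints reported each edge of $\Gsub$. Given $\Gsub$, this record is independent of $\sigma$, $G$ and the later answers, so a learner in Model~\ref{model:sub} can simulate it. Lemma~\ref{lem:lower} therefore applies.
\end{proof}

\end{document}
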